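# A Short Convergence Proof for Local SGD with Delayed Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** DaSGD, introduced by Zhou et al., hides communication in distributed training by merging the global average into each local model a few steps late. Its convergence theorem bounds the mean squared gradient by two leading terms and two terms of fourth order in the learning rate. We give a short, self-contained proof that keeps the constants of the leading terms and removes the other two. The proof uses one second-moment inequality and one telescoping sum. We add one hypothesis, $48\eta L\beta\le M$, where $\beta$ measures the growth of the noise with the gradient and $M$ is the number of workers. This hypothesis is void for uniformly bounded variance. It is also necessary up to its constant: the original statement is false when $\eta L\beta=4M$.

*Index Terms:* stochastic gradient descent, local SGD, delayed averaging, non-convex optimization

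## I. Introduction

In Local SGD, each worker takes several gradient steps and then waits while the models are averaged. DaSGD [1] removes the wait. The workers take $d$ further steps while the average is in transit, and then form a convex combination of their current models and the stale average. The main theorem of [1] states that this method has the rate $O(1/\sqrt K)$ on smooth non-convex objectives.

The proof in [1] uses five lemmas, followed by a long estimate of the disagreement between workers in terms of five separate sums. Steps before and after the broadcast are treated separately throughout. The proof also has a gap. In its Lemma 1, a division by the learning rate leaves an extra factor $\eta^2$ on the disagreement. Without that factor the disagreement contributes at order $\eta^2$, whereas the theorem displays $\eta^4$. Shortening that argument would therefore not prove the stated bound.

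Our proof rests on two observations. First, give weight $\xi$ to the steps taken during communication and weight $1$ to the others. Every displacement in the analysis is then a weighted sum of stochastic gradients, and one inequality bounds them all. Second, the telescoped descent inequality controls the gradients twice: directly, and through the function values. The smaller of the two bounds absorbs the whole disagreement error into the leading terms.

The contributions are as follows.

- We prove the inequality of [1] with its original constants and without its two fourth-order terms.
- We show by a one-dimensional example that the original hypotheses do not suffice when $\beta$ is large, and that our additional hypothesis is sharp up to an absolute constant.
- We prove the large-$K$ bound in the corollary of [1] exactly as stated, with no additional hypothesis.

Section II reviews related work. Section III states the algorithm and the results, Section IV discusses the additional hypothesis, and Section V concludes. The proofs are in the Appendix.

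## II. Background and Related Work

### A. Stochastic Gradient Descent

Let $|\cdot|$ be the Euclidean norm. If $\nabla F$ is $L$-Lipschitz and $F\ge F_{\inf}$, then

$$F(y)\le F(x)+\nabla F(x)^{\top}(y-x)+\tfrac L2|y-x|^2, \tag{1}$$

$$|\nabla F(x)|^2\le 2L\,(F(x)-F_{\inf}). \tag{2}$$

Inequality (2) follows from (1) with $y=x-\nabla F(x)/L$. These are the only facts about optimization that we use. Telescoping (1) is the classical route to the rate $O(1/\sqrt K)$ [2]. Controlling gradients by function values, under a learning rate that depends on the horizon, is an idea we take from Khaled and Richtárik [3].

### B. Local SGD

Non-convex analyses of Local SGD include those of Zhou and Cong [4], Wang and Joshi [5], and Stich and Karimireddy [6]. They combine a descent inequality with a bound on the drift of the local models, and they split stochastic gradients into mean and noise. We use both devices, together with the matrix notation of [5].

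### C. Overlapping Communication and Computation

The work closest to [1] is Overlap-Local-SGD [7], which corresponds to a delay of a full round. Its theorem allows heterogeneous data and assumes uniformly bounded variance. Its proof imports the consensus estimates of [5] and an eigenvalue bound for PageRank matrices. LOSCAR-SGD [8] uses a different merge rule and assumes bounded second moments of the gradients. LACCO [9] changes the algorithm to avoid staleness. None of these results contains the theorem of [1], and we know of no other proof of it.

## III. Convergence Analysis of DaSGD

### A. Update Rule

There are $M$ workers, a period $\tau\ge1$, a delay $0\le d\le\tau$, and a proportion $0<\xi<1$. All workers start at the same point $x_1$. Put $t_0=1$ and $t_k=\tau k+d$ for $k\ge1$. *Round* $k$ consists of the steps $I_k=\{t_k,\dots,t_{k+1}-1\}$.

At step $t$, worker $m$ subtracts $\eta\,g(x_t^{(m)})$ from its model $x_t^{(m)}$. When $d$ steps of the round remain, the average of the models is broadcast. At the end of the round, each worker replaces its model by $\xi$ times that model plus $1-\xi$ times the broadcast average.

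If $d=\tau$, a broadcast coincides with the preceding merge. We let the merge come first, as the recursion for the averaged model in [1] requires.

As in the appendix of [1], convergence is measured at the averages after each merge. We write

$$\mu_k=\frac1M\sum_{m=1}^M x^{(m)}_{t_k},\qquad \Delta=\mathbb E F(\mu_1)-F_{\inf},$$

$$S=\tau-d+\xi d,\qquad Q=\tau-d+\xi^2d .$$

### B. Assumptions

The assumptions are those of [1].

- The gradient $\nabla F$ is $L$-Lipschitz, and $F\ge F_{\inf}$.
- Given the past, the $M$ stochastic gradients of a step are independent.
- Given the past, $g(x)$ has mean $\nabla F(x)$, and $\mathbb E|g(x)-\nabla F(x)|^2\le\beta|\nabla F(x)|^2+\sigma^2$.

### C. Convergence Rate

After common factors are cancelled, the theorem of [1] asserts that $\eta^2\le\min\{a,b\}$ implies

$$\frac1K\sum_{k=1}^K\mathbb E|\nabla F(\mu_k)|^2\le\frac{2\Delta}{\eta KS}+\frac{2\eta L\sigma^2Q}{S}+\eta^4(C_1+C_2). \tag{3}$$

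Here $X_t$ is the matrix of local models, $r=(\beta+1)(1-\xi)$, and

$$C_1=\frac{3\xi^3L^2}{MK(1-\xi^2)}\,\mathbb E\Big\|\sum_{i=1}^{d-1}g(X_{d-1})\Big\|_F^2,$$

$$C_2=\frac{6L^2\sigma^2}{S}\Big(\frac{\tau\xi^2S}{1-\xi^2}+(\tau-d)^2+\xi d(\tau-1)\Big),$$

$$\frac1a=2L\xi^2r+6L^2S(\beta+K\tau+r),$$

$$\frac{\xi(1-\xi)}{b}=6L^2S(\beta+K\tau)+6L^2\xi dr+\frac{2L\xi^2r}{M}.$$

We have made two conventions explicit. The random quantities on the right of (3) are taken in expectation. Also, [1] writes $a$ and $b$ with the round index $k$ and uses them in every round $k\le K$, which amounts to setting $k=K$. The values $\xi=0$ and $\xi=1$ admit no positive learning rate in [1], so nothing is lost by excluding them.

**Theorem (Convergence of DaSGD).** *Suppose that the assumptions hold and that*

$$6\eta^2L^2S(\beta+K\tau)\le\xi(1-\xi), \tag{4}$$

$$48\,\eta L\beta\le M. \tag{5}$$

*Then*

$$\frac1K\sum_{k=1}^K\mathbb E|\nabla F(\mu_k)|^2\le\frac{2\Delta}{\eta KS}+\frac{2\eta L\sigma^2Q}{S}. \tag{6}$$

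Condition (4) follows from $\eta^2\le b$ alone, and (6) implies (3) because $C_1,C_2\ge0$. Thus (5) is the only addition to the hypotheses of [1].

**Corollary.** *Fix $A>0$ and let $\eta=A/\sqrt K$. Then*

$$\frac1K\sum_{k=1}^K\mathbb E|\nabla F(\mu_k)|^2\le\frac{2\Delta+2LA^2\sigma^2Q}{AS\sqrt K}$$

*whenever (4) and (5) hold. For every $A$, the same bound holds for all sufficiently large $K$, whether or not (4) does.*

Only $\tau+d-1$ steps precede $\mu_1$, so $\Delta$ stays bounded as $K\to\infty$. The rate is therefore $O(1/\sqrt K)$.

## IV. Discussion of the Learning Rate

Condition (5) is void when $\beta=0$. More generally, (4) and $S\ge\xi\tau$ give $\eta L\tau\le1/\sqrt{6K}$, so (5) is automatic when $20\beta\le M\tau\sqrt K$. In general, however, a condition of this form cannot be omitted.

**Proposition.** *For every $M$ and all sufficiently large $K$, there is an instance satisfying the assumptions, with $\eta^2\le\min\{a,b\}$ and $\eta L\beta=4M$, for which (3) is false.*

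The reason is that $a$ and $b$ restrict $\eta^2\beta$, while the stability of the averaged model depends on $\eta\beta/M$. A restriction of the second kind appears in Lemma 1 of [1], but it is not carried into the theorem there. We have not tried to find the best constant in (5).

## V. Conclusion

The convergence bound for DaSGD follows from one inequality for weighted sums of stochastic gradients and one telescoped descent inequality. Its fourth-order terms are unnecessary. The statement needs one repair, an upper bound on $\eta L\beta/M$, and this repair does not affect the rate $O(1/\sqrt K)$.

## References

[1] Q. Zhou, Y. Zhang, P. Li, X. Liu, J. Yang, R. Wang, and R. Huang, "DaSGD: Squeezing SGD parallelization performance in distributed training using delayed averaging," arXiv:2006.00441, 2020.

[2] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, no. 4, 2013.

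[3] A. Khaled and P. Richtárik, "Better theory for SGD in the nonconvex world," arXiv:2002.03329, 2020.

[4] F. Zhou and G. Cong, "On the convergence properties of a K-step averaging stochastic gradient descent algorithm for nonconvex optimization," in *Proc. IJCAI*, 2018.

[5] J. Wang and G. Joshi, "Cooperative SGD: A unified framework for the design and analysis of communication-efficient SGD algorithms," arXiv:1808.07576, 2018.

[6] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication," arXiv:1909.05350, 2019.

[7] J. Wang, H. Liang, and G. Joshi, "Overlap Local-SGD: An algorithmic approach to hide communication delays in distributed SGD," arXiv:2002.09539, 2020.

[8] Y. Maziane, A. Mahran, A. Maranjyan, and P. Richtárik, "LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging," arXiv:2605.20866, 2026.

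[9] D. Kopyshevskiy, B. Thérien, N. Pinto, and E. Oyallon, "LACCO: Local accumulation with computation–communication overlap," arXiv:2611.17991, 2026.

## Appendix: Proofs

### A. Notation

The columns of $X_t$, $G_t$ and $\nabla F(X_t)$ are the workers' models, stochastic gradients and true gradients. Let $J=\mathbf 1\mathbf 1^{\top}/M$ and $P=I-J$. For random matrices with $M$ columns, put

$$\langle Y,Z\rangle=\tfrac1M\,\mathbb E\operatorname{tr}(Y^{\top}Z),\qquad \|Z\|^2=\langle Z,Z\rangle .$$

A vector $z$ is identified with the matrix whose columns all equal $z$, so that $\|z\|^2=\mathbb E|z|^2$. Write $h_t=\|\nabla F(X_t)\|$. All these norms are finite, by induction on $t$.

Let $w_t=\xi$ on the last $d$ steps of each round, and $w_t=1$ otherwise. Over any round $k\ge1$ we have $\sum w_t=S$ and $\sum w_t^2=Q$. In particular, $\xi\tau\le S\le\tau$ and $\xi S\le Q$.

### B. Update Rule

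The steps taken after a broadcast enter the new average with weight $\xi$. The broadcast value is the same on all workers, so $P$ annihilates it. Hence, for $k\ge0$,

$$\mu_{k+1}=\mu_k-\eta\sum_{s\in I_k}w_sG_sJ,\qquad X_{t_{k+1}}P=\xi\Big(X_{t_k}-\eta\sum_{s\in I_k}G_s\Big)P. \tag{7}$$

Let $U=X_{t_1}P$. Iterating the second identity gives, for $t\in I_k$ and $k\ge1$,

$$X_t-\mu_k=\xi^{k-1}U-\eta\sum_{l=1}^{k-1}\sum_{s\in I_l}\xi^{k-l}G_sP-\eta\sum_{s\in I_k,\ s<t}G_s. \tag{8}$$

Versions of these identities also appear in [1].

### C. Proof of the Convergence Rate

**Lemma 1.** *Let $s$ range over finitely many steps, and let $Z$ be determined before the first of them. Let the numbers $c_s\ge0$ and the $M\times M$ matrices $B_s$ be deterministic, with each $B_s$ of operator norm at most $1$. Then*

$$\Big\|Z-\eta\sum_s c_sG_sB_s\Big\|^2\le2\|Z\|^2+2\eta^2\sum_s c_s^2(\sigma^2+\beta h_s^2)+2\eta^2\Big(\sum_s c_sh_s\Big)^2 .$$

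*If every $B_s$ equals $J$, the middle term can be divided by $M$.*

*Proof.* Write $G_s=\nabla F(X_s)+W_s$. Each $W_s$ has mean zero given the past, so $Z$ and the $W_sB_s$ are pairwise orthogonal. Moreover $\|W_sB_s\|^2\le\|W_s\|^2\le\sigma^2+\beta h_s^2$, and independence across workers gives $\|W_sJ\|^2=\|W_s\|^2/M$. The remaining part, $\eta\sum c_s\nabla F(X_s)B_s$, has norm at most $\eta\sum c_sh_s$. Combine the two parts using $\|Y+Y'\|^2\le2\|Y\|^2+2\|Y'\|^2$. ∎

The next lemma accounts for the steps that precede $\mu_1$.

**Lemma 2.** *If $6\eta^2L^2\tau(\beta+2\tau)\le1-\xi$, then*

$$L^2\|U\|^2\le\xi\big(4\eta^2L^2\tau\sigma^2+2(1-\xi)\|\nabla F(\mu_1)\|^2\big).$$

*Proof.* If $I_0$ is empty, then $U=0$. Otherwise put

$$\gamma=\max_{t\in I_0}h_t,\qquad \rho^2=4\eta^2L^2\tau\sigma^2+\tfrac23(1-\xi)\gamma^2 .$$

By (7), for $t\in I_0$,

$$U=-\xi\eta\sum_{s\in I_0}G_sP,\qquad X_t-\mu_1=-\eta\sum_{s\in I_0}G_s\big(\mathbb 1_{s<t}\,I-w_sJ\big).$$

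Both sums have at most $2\tau$ terms, so Lemma 1 gives $L\|U\|\le\xi\rho$ and $L\|X_t-\mu_1\|\le\rho$. The latter implies $\gamma\le\|\nabla F(\mu_1)\|+\rho$, and hence $\gamma^2\le3\|\nabla F(\mu_1)\|^2+\frac32\rho^2$. Substituting this into the definition of $\rho$ gives

$$\xi\rho^2\le4\eta^2L^2\tau\sigma^2+2(1-\xi)\|\nabla F(\mu_1)\|^2 .$$

Since $L^2\|U\|^2\le\xi^2\rho^2$, the claim follows. ∎

**Proof of the Theorem.** Put

$$\Phi_k=\frac2\eta\big(\mathbb EF(\mu_k)-F_{\inf}\big),\quad \theta=\eta LS,\quad V=2\eta L\sigma^2Q,\quad N=\frac{\eta^2L^2\sigma^2S\tau}{1-\xi}.$$

From (2), and from (4) with $S\le\tau$ and $\xi S\le Q$, we have

$$S\|\nabla F(\mu_k)\|^2\le\theta\Phi_k,\qquad K\theta^2\le\frac1{24},\qquad K\theta N\le\frac V{12}. \tag{9}$$

For $0\le j\le K$, define

$$\Gamma_j=S\sum_{k=1}^j\|\nabla F(\mu_k)\|^2,\quad H_j=\sum_{k=1}^j\sum_{t\in I_k}w_th_t^2,\quad R_j=L^2\sum_{k=1}^j\sum_{t\in I_k}w_t\|X_t-\mu_k\|^2 .$$

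We must show that $\Gamma_K\le\Phi_1+KV$. For $K=1$ this follows from (9). Let $K\ge2$. Then $\theta^2\le1/48$, and Lemma 2 applies by (4) and $S\ge\xi\tau$.

*Descent.* By (1), (7) and unbiasedness,

$$\Phi_{k+1}\le\Phi_k-2\sum_{t\in I_k}w_t\langle\nabla F(\mu_k),\nabla F(X_t)\rangle+\frac L\eta\|\mu_{k+1}-\mu_k\|^2 .$$

By Lemma 1 and Cauchy–Schwarz, the last term is at most

$$\frac VM+2\Big(\frac{\eta L\beta}M+\theta\Big)\sum_{t\in I_k}w_th_t^2\le\frac VM+\frac13\sum_{t\in I_k}w_th_t^2,$$

where we used (5) and $\frac1{48}+\frac1{\sqrt{48}}<\frac16$. For the inner products we use

$$2\langle p,q\rangle\ge\tfrac98\|p\|^2+\tfrac34\|q\|^2-\tfrac54\|p-q\|^2,$$

in which the two sides differ by $\frac18\|p-2q\|^2$. Applying the Lipschitz bound to $p-q$ and summing over $k\le j$ gives

$$\Phi_{j+1}+\tfrac98\Gamma_j\le\Phi_1+\frac{KV}M+\tfrac54\big(R_j-\tfrac13H_j\big). \tag{10}$$

*Drift.* The expression (8) contains at most $K\tau$ gradients, with coefficients $c_s=\xi^{k-l}$ for $s\in I_l$. By Lemma 1 and Cauchy–Schwarz,

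$$\|X_t-\mu_k\|^2\le2\xi^{2(k-1)}\|U\|^2+2\eta^2\sum_{t_1\le s<t}c_s^2\big(\sigma^2+(\beta+K\tau)h_s^2\big).$$

Multiply by $w_t$ and sum over the first $j$ rounds. For each fixed $s$, the weights $w_tc_s^2$ add up to at most $S(1+\xi^2+\xi^4+\cdots)$. The same holds for the weights $w_t\xi^{2(k-1)}$. Since $w_s\ge\xi$, we obtain

$$R_j\le\frac{2L^2S}{1-\xi^2}\Big(\|U\|^2+\eta^2K\tau\sigma^2+\frac{\eta^2(\beta+K\tau)}{\xi}H_j\Big).$$

The first of the three resulting terms is at most $4N+2\theta\Phi_1$, by Lemma 2, (9) and $2\xi\le1+\xi$. The second is at most $2KN$. The third is at most $H_j/3$, by (4). Therefore

$$R_j-\tfrac13H_j\le\Omega:=2\theta\Phi_1+4KN. \tag{11}$$

*Conclusion.* By (10) and (11), for every $0\le j\le K$,

$$\Phi_{j+1}+\tfrac98\Gamma_j\le T:=\Phi_1+\frac{KV}M+\tfrac54\Omega. \tag{12}$$

This gives $\Gamma_K\le\frac89T$. It also gives $\Phi_k\le T$ for $1\le k\le K$, so that $\Gamma_K\le K\theta T$ by (9). Hence

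$$\Gamma_K\le\min\{\tfrac89,K\theta\}\,T\le\tfrac89\Big(\Phi_1+\frac{KV}M\Big)+\tfrac54K\theta\,\Omega. \tag{13}$$

By (9), $K\theta\,\Omega\le\Phi_1/12+KV/3$. For $M\ge2$ it follows that

$$\Gamma_K\le\tfrac{143}{144}\Phi_1+\tfrac{31}{36}KV\le\Phi_1+KV.$$

For $M=1$ we have $P=0$, so only the last sum in (8) remains, and it has $t-t_k$ terms. The weights do not increase within a round, so $\sum_{t\in I_k}w_t(t-t_k)\le S\tau/2$. The drift estimate therefore gives (11) with $\Omega=KN$. Now (13) and (9) give $\Gamma_K\le\frac89\Phi_1+\frac{143}{144}KV$. ∎

**Proof of the Corollary.** The first claim is (6) with $\eta=A/\sqrt K$.

For the second claim, note that $\eta\to0$ as $K\to\infty$. Thus (5), the bound $\theta^2\le1/48$ and the hypothesis of Lemma 2 all hold for large $K$. The only other use of (4) before (12) was to bound the coefficient of $H_j$ in the drift.

In that step $c_s\le1$ and $\sum c_s\le\tau/(1-\xi)$, so we may instead use

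$$\beta\sum c_s^2h_s^2+\Big(\sum c_sh_s\Big)^2\le\Big(\beta+\frac\tau{1-\xi}\Big)\sum c_sh_s^2 .$$

For fixed $s$, the weights $w_tc_s$ add up to at most $S/(1-\xi)$. The coefficient of $H_j$ is then $O(\eta^2)$, with a constant independent of $K$, and so it is eventually at most $1/3$. Hence (12) holds, and

$$\Gamma_K\le\tfrac89T=\Big(\frac89+\frac{20}9\theta\Big)\Phi_1+\frac{8KV}{9M}+\frac{40}9KN .$$

For large $K$ we have $\theta\le1/20$ and $40N\le V$, and the right side is at most $\Phi_1+KV$. ∎

### D. Proof of the Proposition

On the real line, take $F(x)=x^2/2$ and $x_1=1$. Let $g(x)=(1+\sqrt\beta\,\varepsilon)x$, where the $\varepsilon$ are independent uniform signs. The assumptions hold with $L=1$, $\sigma=0$ and $F_{\inf}=0$. Choose

$$\tau=2,\qquad d=1,\qquad \xi=\tfrac12,\qquad \eta=\frac1{10\sqrt K},\qquad \beta=\frac{4M}\eta .$$

For fixed $M$ we have $1/a=18K+O(\sqrt K)$ and $1/b=72K+O(\sqrt K)$. Since $\eta^{-2}=100K$, the condition $\eta^2\le\min\{a,b\}$ holds for large $K$.

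Let bars denote averages over the workers. Because $d=1$, the identity $\bar x_{t+1}=\bar x_t-\eta w_t\bar g_t$ holds at every step, including the merges. Using $\frac1M\sum_m(x_t^{(m)})^2\ge\bar x_t^2$ and $w_t\ge\frac12$, we get

$$\mathbb E\bar x_{t+1}^2\ge\Big((1-\eta w_t)^2+\frac{\eta^2w_t^2\beta}M\Big)\mathbb E\bar x_t^2\ge\big(1-2\eta w_t+4\eta w_t^2\big)\,\mathbb E\bar x_t^2\ge\mathbb E\bar x_t^2 .$$

The left side of (3) is therefore at least $\mathbb E\mu_1^2$, which is at least $1$. On the right side, $C_1=0$ because its sum is empty, and the terms containing $\sigma$ vanish. The right side thus equals $\frac{20}{3\sqrt K}\,\mathbb E\mu_1^2$, and (3) fails for large $K$. ∎
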